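# Minimax error bounds for extracting eigenvectors of symmetric matrices from a subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately any method can extract an invariant subspace of a real symmetric matrix $A$ from a trial subspace with orthonormal basis $V$. We assume a bound on the angle between the two subspaces and known enclosures of the spectrum, with the wanted eigenvalues in one gap of the unwanted ones or to one side of them. For methods that use $V^TA^jV$, $j\le d$, we give the least possible worst-case error in closed form. For $d=1$ and extreme eigenvalues, Rayleigh-Ritz attains it. For $d=2$ and interior eigenvalues, refined extraction attains it when the shift is the midpoint of the gap. Beyond an explicit critical angle, no method improves on guessing.

We then allow $q$ adaptive passes of products with $A$, as its order $n$ tends to infinity. Deterministic methods with $o(n)$ vectors per pass achieve exactly the error for $d=2q$. Randomized methods with $n^\alpha$ vectors per pass, $0<\alpha<1$, achieve exactly the error for $d=2q\lceil 1/(1-\alpha)\rceil$, provided $1/(1-\alpha)$ is not an integer and the angle is not the critical one. In explicit parameter ranges we also find the optimal error when the output may leave the subspace.

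**Key words.** symmetric matrices, Rayleigh-Ritz, interior eigenvalues, refined extraction, minimax error, matrix-vector complexity

**AMS subject classification.** 65F15, 65Y20, 68W20

## 1 Introduction

Most iterative eigensolvers construct a subspace and then choose approximate eigenvectors from it. The chosen vectors are usually worse than the best ones that the subspace contains. For the Rayleigh-Ritz method and the smallest eigenvalue, Sleijpen, van den Eshof and Smit [22] found the exact worst case of this loss. They argued that Rayleigh-Ritz admits no comparable bound in the interior of the spectrum, and proposed to study harmonic Ritz vectors there.

In this paper we ask how much of the loss is unavoidable, whatever method is used, and which method loses no more than that.

Fix integers $1\le m<k$, a number $0<\epsilon<1$, and nonempty compact sets $\Sigma,\Lambda\subset\mathbb R$. We assume that $\Lambda$ lies in one component of $\mathbb R\setminus\Sigma$, which we call *the gap*. The gap is unbounded for extreme eigenvalues and bounded for interior ones.

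Let $A$ be real symmetric of order $n$, with $m$ eigenvalues in $\Lambda$ and the others in $\Sigma$. Let $\mathcal X$ be the invariant subspace belonging to $\Lambda$. Let $V\in\mathbb R^{n\times k}$ have orthonormal columns and range $\mathcal V$. We call $(A,V)$ *admissible* if
$$\sin^2\angle(\mathcal X,\mathcal V)\equiv\|(I-P_{\mathcal V})P_{\mathcal X}\|^2\le\epsilon .$$
Here $P$ denotes an orthogonal projector and $\|\cdot\|$ the spectral norm.

A method returns an $m$ dimensional subspace $\mathcal U$, and its *error* is $\sin^2\angle(\mathcal X,\mathcal U)$. For randomized methods we take the expectation. We speak of *extraction* if $\mathcal U\subset\mathcal V$. The *minimax error* of a class of methods is the infimum, over the class, of the worst-case error on admissible pairs of order $n$. Methods may use $\Sigma,\Lambda,m,\epsilon$ and any amount of exact arithmetic.

The answer depends on the spectrum through one number,
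$$C_d\equiv\min_{\lambda\in\Lambda}\ \max\{p(\lambda)\mid \deg p\le d,\ |p|\le1\text{ on }\Sigma\}.$$
Whenever $C_d$ occurs, we assume that $d\geq1$ and that $\Sigma$ has more than $d$ points. Put $\mu_d\equiv(C_d-1)/(C_d+1)$ and
$$\Delta_d(\epsilon)\equiv\begin{cases}\dfrac12(1+\epsilon)-\dfrac12\sqrt{(1-\epsilon)^2-\dfrac{4\epsilon}{C_d^2-1}}&\text{if }\epsilon<\mu_d,\\[2mm] 1&\text{if }\epsilon\ge\mu_d.\end{cases}\tag{1}$$

In Section 3 we prove that, for large $n$, $\Delta_d(\epsilon)$ is the minimax error of deterministic extraction from the *moments* $V^TA^jV$, $j\le d$. Randomization gains nothing if $\epsilon<\mu_d$. If $\epsilon\ge\mu_d$, the best randomized method is a blind guess. The case $d=1$ shows that the bound of [22] is a limit on every method that uses only the projected matrix. The case $d=2$ identifies an optimal method for interior eigenvalues, in a class that contains harmonic and refined extraction with all shifts.

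In Section 4 a method may multiply $A$ by $q$ adaptively chosen blocks of $N=o(n)$ vectors. As $n\to\infty$, the minimax extraction error is that of Section 3, with
$$d=2q\ \text{ (deterministic)},\qquad d=2q(s+1)\ \text{ (randomized, } n^{1-1/s}\ll N\ll n^{1-1/(s+1)}).\tag{2}$$
Here $s\ge1$ is a fixed integer, and the randomized statement requires $\epsilon\ne\mu_d$. In particular, a slowly growing number of random vectors doubles the value of each pass, and no $N=o(\sqrt n)$ does more.

In Section 5 we drop the requirement $\mathcal U\subset\mathcal V$. If $(C_q^2-1)(1-\epsilon)\ge1$, then a polynomial filter followed by a singular value decomposition achieves
$$\tan^2\angle(\mathcal X,\mathcal U)\le\frac1{C_q^2}\,\frac{\epsilon}{1-\epsilon}.\tag{3}$$
As $n\to\infty$, no randomized method with $q$ passes and $N=o(n)$ has a smaller worst-case error. When $\Sigma$ is an interval, we obtain the deterministic minimax error for every $\epsilon$.

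## 2 Some known bounds and tools

The following result is our starting point.

**Theorem 2.1** ([22, Theorem 3.1]). *Let $A$ have eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_{n-1}<\lambda_n$, let $2\le k\le n-1$, and let $\epsilon<\mu\equiv(\lambda_2-\lambda_1)/(\lambda_n-\lambda_1)$. Over all $k$ dimensional $\mathcal V$ with $\sin^2\angle(x_1,\mathcal V)\le\epsilon$, where $x_1$ is the eigenvector of $\lambda_1$, the largest error of the lowest Ritz vector is*
$$\tfrac12(1+\epsilon)-\tfrac12\sqrt{(1-\epsilon)^2-\kappa\epsilon},\qquad \kappa=(1-\mu)^2/\mu .$$

Other bounds for Ritz vectors [9, 14, 18] involve the separation of Ritz values. For interior eigenvalues one uses harmonic [13] or refined [7] extraction. Bounds for the harmonic method and the role of its shift are studied in [21, 23], and Shao [19] analyzes a randomized extraction. All of these results concern particular methods.

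There are classical optimality properties of Ritz values and residuals [17, Chapter 11] and of Lehmann's eigenvalue enclosures [2]. Nakatsukasa and Tang [15] show that, for semidefinite matrices, Ritz values can be improved by using all of $AV$. Lower bounds for matrix-vector algorithms in related problems [1, 6, 20] give the number of products needed, up to constant or logarithmic factors. We know of no earlier determination of the minimax error of extraction.

We need two tools. The first belongs to the classical theory of residual polynomials; see [4].

**Lemma 2.1.** *There are distinct nodes $t_0,\dots,t_d\in\Sigma$, with Lagrange polynomials $\ell_i$, and a polynomial $T_d$ of degree at most $d$ with $|T_d|\le1$ on $\Sigma$, such that $T_d(t_i)=\operatorname{sign}\ell_i(\lambda)$ for all $\lambda$ in the gap. Consequently, for these $\lambda$,*
$$T_d(\lambda)=\sum_i|\ell_i(\lambda)|=\max\{p(\lambda)\mid\deg p\le d,\ |p|\le1\text{ on }\Sigma\}.$$

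*Proof.* Fix $\lambda$ in the gap, and let $T_d$ attain the maximum, with value $C$. The functional $p\mapsto p(\lambda)/C$ lies on the boundary of the convex hull of the functionals $p\mapsto\pm p(t)$, $t\in\Sigma$. By Carathéodory's theorem, $p(\lambda)=\sum\nu_ip(t_i)$ with at most $d+1$ nodes and $\sum|\nu_i|=C$.

With fewer than $d+1$ nodes, $p=\prod(t-t_i)$ would give a contradiction. Hence $\nu_i=\ell_i(\lambda)\neq0$, and $T_d(\lambda)=C$ forces $T_d(t_i)=\operatorname{sign}\nu_i$. The $\ell_i$ have no zeros in the gap, so their signs are constant there. Lagrange interpolation gives the last statement. $\square$

Thus $C_d=\min_\Lambda T_d$. The second tool is a form of the argument behind the $\tan2\theta$ theorem of Davis and Kahan [5].

**Lemma 2.2.** *Let $H$ be symmetric, let $\mathcal U$ be an invariant subspace for its $m$ largest eigenvalues, and let $\dim\mathcal Y=m$. Suppose that $\zeta\geq0$ and that all unit vectors $y\in\mathcal Y$, $w\in\mathcal Y^\perp$ satisfy*
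$$y^THy>w^THw,\qquad 2|y^THw|\le\zeta\,(y^THy-w^THw).$$
*Then $\psi\equiv\angle(\mathcal Y,\mathcal U)<\pi/4$ and $\tan2\psi\le\zeta$.*

*Proof.* Assume $\psi>0$. Principal vectors provide unit vectors $y\in\mathcal Y$, $w\in\mathcal Y^\perp$ with
$$u\equiv y\cos\psi+w\sin\psi\in\mathcal U,\qquad u'\equiv-y\sin\psi+w\cos\psi\in\mathcal U^\perp .$$
We have $u^THu'=0$ and $g\equiv u^THu-u'^THu'\ge0$. Therefore $y^THy-w^THw=g\cos2\psi$ and $2y^THw=g\sin2\psi$. The hypotheses now give both claims. $\square$

## 3 Sharp bounds for extraction from moments

In this section a method receives $V^TA^jV$, $j\le d$, chooses an $m$ dimensional $\mathcal Z\subset\mathbb R^k$, and returns $V\mathcal Z$.

Let $\mathcal Y\equiv P_{\mathcal V}\mathcal X$, which has dimension $m$. For $\mathcal U\subset\mathcal V$ we have $P_{\mathcal U}=P_{\mathcal U}P_{\mathcal V}$, and so
$$\cos^2\angle(\mathcal X,\mathcal U)\ge(1-\epsilon)\cos^2\angle(\mathcal Y,\mathcal U).\tag{4}$$
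Let $\rho$ be the mean squared cosine of the largest angle between a fixed and a uniformly random $m$ dimensional subspace of $\mathbb R^k$. For $m=1$ it equals $1/k$. By (4), a uniformly random $\mathcal Z$ has error at most $1-(1-\epsilon)\rho$. We define
$$\tilde\Delta_d(\epsilon)\equiv\Delta_d(\epsilon)\ \text{ if }\epsilon<\mu_d,\qquad \tilde\Delta_d(\epsilon)\equiv1-(1-\epsilon)\rho\ \text{ if }\epsilon\ge\mu_d .$$

We begin with the upper bound. For $m=1$ it is essentially Theorem 2.1.

**Lemma 3.1.** *Let $B$ be symmetric and leave $\mathcal X$ invariant, with $B\succeq CI$ on $\mathcal X$, $C>1$, and $\|B\|\le1$ on $\mathcal X^\perp$. Suppose $\sin^2\angle(\mathcal X,\mathcal V)\le\epsilon<(C-1)/(C+1)$. Then the Ritz vectors of $B$ in $\mathcal V$ for the $m$ largest Ritz values span a space $\mathcal U$ with*
$$\sin^2\angle(\mathcal X,\mathcal U)\le\tfrac12(1+\epsilon)-\tfrac12\sqrt{(1-\epsilon)^2-4\epsilon/(C^2-1)} .$$
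*These Ritz values exceed the others by at least $C(1-\epsilon)-1-\epsilon>0$.*

*Proof.* We apply Lemma 2.2 to the compression of $B$ to $\mathcal V$, with
$$\zeta\equiv\frac{2\sqrt\epsilon}{\sqrt{C^2(1-\epsilon)^2-(1+\epsilon)^2}} .\tag{5}$$
The orthogonal complement of $\mathcal Y$ in $\mathcal V$ is $\mathcal V\cap\mathcal X^\perp$. Let $w$ be a unit vector in it. A unit vector in $\mathcal Y$ has the form $y=\sqrt{1-\eta}\,x+\sqrt\eta\,f$, with $\eta\le\epsilon$ and unit vectors $x\in\mathcal X$, $f\in\mathcal X^\perp$. Thus $y^TBy\ge C(1-\epsilon)-\epsilon$ and $w^TBw\le1$. This gives the first hypothesis of Lemma 2.2 and, by the minmax principle, the separation of the Ritz values.

If $\eta=0$, then $y^TBw=0$. Otherwise $f\perp w$, and the compression $\begin{bmatrix}a&b\\b&c\end{bmatrix}$ of $B$ to the basis $f,w$ has norm at most one. Its trace inner product with $\begin{bmatrix}-\zeta\eta&\pm\sqrt\eta\\ \pm\sqrt\eta&\zeta\end{bmatrix}$ is at most the nuclear norm of the latter matrix. Hence
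$$\zeta(c-\eta a)+2\sqrt\eta\,|b|\le\sqrt{\zeta^2(1+\eta)^2+4\eta}\le\zeta C(1-\eta).$$
The last inequality is an equality for $\eta=\epsilon$ and follows by monotonicity for smaller $\eta$. We obtain
$$2|y^TBw|=2\sqrt\eta\,|b|\le\zeta\big(C(1-\eta)+\eta a-c\big)\le\zeta(y^TBy-w^TBw).$$
So $\psi=\angle(\mathcal Y,\mathcal U)$ satisfies $\psi<\pi/4$ and
$$\sin^22\psi\le\frac{\zeta^2}{1+\zeta^2}=\frac{4\epsilon}{(C^2-1)(1-\epsilon)^2}.$$
Insert $\cos^2\psi=(1+\cos2\psi)/2$ in (4). $\square$

For the lower bound we construct subspaces with several orthonormal bases that have the same moments. Choose $\lambda\in\Lambda$ with $T_d(\lambda)=C_d$, and put $\nu_i\equiv\ell_i(\lambda)$ and $\nu_i^\pm\equiv\max(\pm\nu_i,0)$. Then
$$p(\lambda)=\sum_i\nu_ip(t_i)\quad(\deg p\le d),\qquad \nu_\pm\equiv\sum_i\nu_i^\pm=\tfrac12(C_d\pm1).\tag{6}$$
Suppose $C_d>1$. Let $A_0\equiv\operatorname{diag}(\lambda,t_0,\dots,t_d)$ and let $x$ be the first coordinate vector. Let $f_\pm$ have first component $0$ and component $\sqrt{\nu_i^\pm/\nu_\pm}$ at $t_i$. The unit vectors $x,f_+,f_-$ have disjoint supports and are eigenvectors of $T_d(A_0)$ with eigenvalues $C_d,1,-1$. Denote their span by $\mathcal E$.

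**Lemma 3.2.** *Let $v_1,v_2$ be orthonormal Ritz vectors of $T_d(A_0)$ in any plane in $\mathcal E$, with Ritz values $\theta_1\ge\theta_2$. There is a unit vector $v_2'\in\mathcal E$, orthogonal to $x$, such that for all $p$ of degree at most $d$,*
$$v_1^Tp(A_0)v_2=0,\qquad v_2^Tp(A_0)v_2=v_2'^Tp(A_0)v_2' .$$

*Proof.* The compression of $p(A_0)$ to $\mathcal E$ is $\operatorname{diag}(p(\lambda),p_+,p_-)$, where $p_\pm=f_\pm^Tp(A_0)f_\pm$. By (6), $p(\lambda)=\nu_+p_+-\nu_-p_-$. The compression is therefore the restriction to $\mathcal E$ of
$$\tfrac12(p_++p_-)I+\tfrac12(p_+-p_-)T_d(A_0).$$
This gives the first identity. By interlacing, $|\theta_2|\le1$, and the second identity holds for $v_2'=\sqrt{(1+\theta_2)/2}\,f_++\sqrt{(1-\theta_2)/2}\,f_-$. $\square$

**Lemma 3.3.** *For every $d$ and $\epsilon$ there are an admissible pair $(A,V)$, with $A$ diagonal, and a compact group $\mathcal G$ of orthogonal $k\times k$ matrices, with the following properties.*

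*(a) For each $R\in\mathcal G$, there is a smooth path $V_\tau$, $0\le\tau\le1$, from $V$ to $VR$, with $\|\dot V_\tau\|\le\pi$, along which $V_\tau^TA^jV_\tau$ is constant for $0\le j\le d$.*

*(b) For each $m$ dimensional $\mathcal Z\subset\mathbb R^k$, the function $R\mapsto\sin^2\angle(\mathcal X,VR\mathcal Z)$ on $\mathcal G$ has maximum at least $\Delta_d(\epsilon)$ and mean at least $\tilde\Delta_d(\epsilon)$.*

*Proof.* Write $C=C_d$. First let $\epsilon<\mu_d$. Choose $\gamma$ with $\cos2\gamma=-(1+\epsilon)/(C(1-\epsilon))$, and consider the plane spanned by
$$y=\sqrt{1-\epsilon}\,x+\sqrt\epsilon\,(f_+\cos\gamma+f_-\sin\gamma),\qquad w=-f_+\sin\gamma+f_-\cos\gamma .$$
For $B=T_d(A_0)$ we find
$$y^TBy-w^TBw=C(1-\epsilon)\sin^22\gamma>0,\qquad y^TBw=-\sqrt\epsilon\sin2\gamma .$$
Hence $\psi=\angle(y,v_1)<\pi/4$ satisfies $\tan2\psi=\zeta$, with $\zeta$ as in (5). The numbers $c_i\equiv x^Tv_i$ therefore satisfy
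$$c_2^2\le c_1^2=(1-\epsilon)\cos^2\psi=1-\Delta_d(\epsilon).$$

Take
$$A=A_0\oplus\operatorname{diag}(t_0,\dots,t_d)\oplus\lambda I_{m-1}\oplus t_0I_{k-m-1}.$$
Let the columns of $V$ be $v_1$, $v_2$ and the coordinate vectors of the last two summands. Let $\mathcal G$ consist of $I$ and $\operatorname{diag}(1,-1,1,\dots,1)$.

For (a), place a copy of $v_2'$ in the second summand and replace the column $v_2$ by $v_2\cos\pi\tau+v_2'\sin\pi\tau$. By Lemma 3.2 the moments do not change.

For (b), choose a unit vector $z\in\mathcal Z$ whose $m-1$ coordinates belonging to $\lambda I_{m-1}$ vanish. Then
$$\cos^2\angle(\mathcal X,VR\mathcal Z)\le\|P_{\mathcal X}VRz\|^2=(c_1z_1\pm c_2z_2)^2 .$$
The mean over the two signs is at most $c_1^2$.

Now let $\epsilon\ge\mu_d$, or equivalently $(1-\epsilon)\nu_+\le1$. Choose $Y\in\mathbb R^{k\times m}$ with $Y^TY=(1-\epsilon)I$. The matrices
$$E_i\equiv(\nu_i^+/\nu_+)I_k-\nu_iYY^T$$
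are positive semidefinite. Let $A=\lambda I_m\oplus t_0I_k\oplus\dots\oplus t_dI_k$, and form $V$ by stacking $Y^T,E_0^{1/2},\dots,E_d^{1/2}$. By (6),
$$V^Tp(A)V=\Big(\sum_i\nu_i^+p(t_i)/\nu_+\Big)I_k\qquad(\deg p\le d).$$
In particular $V^TV=I$, and the pair is admissible.

Take $\mathcal G=SO(k)$. Each $R$ equals $e^\Omega$ with $\Omega$ skew-symmetric and $\|\Omega\|\le\pi$, so $V_\tau=Ve^{\tau\Omega}$ proves (a). Finally,
$$\cos^2\angle(\mathcal X,VR\mathcal Z)=(1-\epsilon)\cos^2\angle(\operatorname{range}Y,R\mathcal Z)$$
has minimum $0$ and mean $(1-\epsilon)\rho$. $\square$

**Theorem 3.1.** *For all sufficiently large $n$, the minimax error of extraction from the moments of degree at most $d$ is $\Delta_d(\epsilon)$ for deterministic methods and $\tilde\Delta_d(\epsilon)$ for randomized methods. If $\epsilon<\mu_d$, both are attained by the Ritz vectors of $T_d(A)$ for its $m$ largest Ritz values.*

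*Proof.* The upper bounds follow from Lemma 3.1 with $B=T_d(A)$, and from the random guess discussed after (4). The pairs $(A,VR)$ of Lemma 3.3 have the same moments. A method therefore chooses the same $\mathcal Z$, or the same distribution of $\mathcal Z$, for all of them, and part (b) gives the lower bounds. To increase $n$, append eigenvalues $t_0$ to $A$ and zero rows to $V$. $\square$

The optimal method needs neither $\epsilon$ nor the position of $\Lambda$ within the gap. We work out the first two degrees.

**Corollary 3.1.** *Let $d=1$. If $\Lambda$ lies to the left of $\Sigma$, then*
$$\mu_1=\frac{\min\Sigma-\max\Lambda}{\max\Sigma-\max\Lambda},$$
*and for $\epsilon<\mu_1$ the $m$ lowest Ritz vectors of $A$ attain the minimax error. If the gap is bounded, then $\mu_1=0$: for every $\epsilon>0$, no method based on $V^TAV$ has a better worst-case guarantee than a random guess.*

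*Proof.* In the first case $T_1$ is the decreasing affine map of $[\min\Sigma,\max\Sigma]$ onto $[-1,1]$. In the second case $T_1=1$. $\square$

Since $4/(C_1^2-1)=(1-\mu_1)^2/\mu_1$, the first case gives exactly the expression in Theorem 2.1.

**Corollary 3.2.** *Let $d=2$ and let the gap be a bounded interval $(a,b)$. Put $\sigma=(a+b)/2$ and $L=\max_{t\in\Sigma}|t-\sigma|$. Then*
$$\mu_2=\min_{\lambda\in\Lambda}\frac{(\lambda-a)(b-\lambda)}{L^2-(\lambda-\sigma)^2}.$$
*For $\epsilon<\mu_2$, the minimax error is attained when $\mathcal Z$ is spanned by the right singular vectors of $(A-\sigma I)V$ for its $m$ smallest singular values.*

*Proof.* Let $g=(b-a)/2$. As $\Sigma$ has at least three points, $L>g$. Take as nodes $a$, $b$ and a point of $\Sigma$ at distance $L$ from $\sigma$. Their Lagrange polynomials have signs $+,+,-$ in the gap. The polynomial
$$\frac{L^2+g^2-2(t-\sigma)^2}{L^2-g^2}$$
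takes the values $1,1,-1$ at the nodes and is bounded by one in modulus on $\Sigma$. Hence it is $T_2$. $\square$

Harmonic Ritz vectors, refined vectors and their residual norms are determined by $V^TAV$ and $V^TA^2V$. No choice of shift or selection rule based on these data can improve on Corollary 3.2.

The exact eigenvalue can be a much worse shift than the midpoint. Take $m=1$, $\Lambda=\{0\}$ and $\Sigma=\{-1,h,2\}$ with $h>0$ small. Then $\mu_2=h/(6-2h)$. Refined extraction with shift $0$ is Rayleigh-Ritz for $A^2$, to which Theorem 2.1 applies with $\mu=h^2/4$. For $\epsilon\to0$, the worst-case sine of the angle is about $\sqrt{3\epsilon/(2h)}$ with the midpoint, and about $\sqrt\epsilon/h$ with the exact eigenvalue.

## 4 Sharp bounds for adaptive methods

A method with *$q$ passes of width $N$* is given $V$. In each pass it chooses $Z\in\mathbb R^{n\times N}$ and receives $AZ$. Its choices and its output are measurable functions of $V$, the earlier products and, if it is randomized, an independent seed. From now on $q\ge1$ is fixed and $k\le N=o(n)$. We write $\mathcal K_j$ for the range of $[V,AV,\dots,A^jV]$.

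Deterministic methods are handled by a resisting oracle, as in Nemirovsky's work on linear equations [16].

**Lemma 4.1.** *Let $(A,V)$ be admissible of order $h$, and let $\mathcal G$ be a group of orthogonal matrices such that the pairs $(A,VR)$, $R\in\mathcal G$, have the same moments up to degree $2q$. Fix $t_*\in\Sigma$, $n\ge h+qN+m$, and a deterministic method. There are isometries $J_R:\mathbb R^h\to\mathbb R^n$ such that:*

*(a) $J_RA^jVR$ is independent of $R$ for $j\le q$;*

*(b) the method returns the same $\mathcal U$ for all the admissible pairs $\big(t_*I+J_R(A-t_*I)J_R^T,\ J_RVR\big)$;*

*(c) $J_R^T\mathcal U\subset\mathcal K_q$.*

*Proof.* After a shift, $t_*=0$. Since the Gram matrices agree, there is an isometry $O_R$ of $\mathcal K_q$ with $O_RA^jVR=A^jV$ for $j\le q$. It preserves each $\mathcal K_j$, $j\le q$, and commutes with $A$ on $\mathcal K_{q-1}$. Extend it by the identity on $\mathcal K_q^\perp$. We construct one isometry $J$ and put $J_R=JO_R$.

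Choose $J$ arbitrarily on $\mathcal K_0$. When the $j$th query $Z_j$ is made, $J$ has been fixed on $\mathcal K_{j-1}$. Extend it to $\mathcal K_j$, taking the new image directions orthogonal to $Z_1,\dots,Z_j$. All later directions will also be orthogonal to $Z_j$. Thus $J^TZ_j$ is already determined and has columns in $\mathcal K_{j-1}$, so the answer $JAJ^TZ_j$ is determined too.

After the last pass, map $\mathcal K_q^\perp$ to new directions orthogonal to all queries and to the output. The bound on $n$ leaves room for these choices. Since $O_RAO_R^T=A$ on $\mathcal K_{q-1}$, the answers are correct for every $R$. $\square$

For randomized methods we first reduce to block Krylov information. The reduction is due to Chewi, de Dios Pont, Li, Lu and Narayanan [3]. We need a version that keeps the number of passes and includes $V$.

**Lemma 4.2.** *Run a method on $(OAO^T,OV)$, where $O$ is a uniformly random orthogonal matrix. Let $G$ be a standard Gaussian $n\times M$ matrix, where $M=(q+1)N$ and $n\ge(q+1)(k+M)$, and put*
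$$K\equiv[V,G,AV,AG,\dots,A^qV,A^qG].$$
*The law of the method's observations and output $\mathcal U$ can be generated from $K^TK$ by a randomized rule that does not depend on $(A,V)$. Moreover, the run can be coupled with $G$ so that $O^T\mathcal U\subset\operatorname{range}K$.*

*Proof.* We may condition on the seed and reveal more than is requested. Put $A'=OAO^T$ and $F_0=OV$. In pass $i$ choose, as a function of $F_{i-1}$, an orthonormal block $Q_i\perp F_{i-1}$ of $N$ columns such that the query lies in the range of $[F_{i-1},Q_i]$. Reveal
$$F_i=[F_{i-1},Q_i,A'F_{i-1},A'Q_i].$$
Choose $Q_{q+1}$ in the same way for the output. Write $F$ for the current list of columns and $\hat F=O^TF$. By induction, given $F$ and $\hat F$, the matrix $O$ is uniform subject to $O\hat F=F$. There are two kinds of step.

When $Q_i$ is appended, it is determined by $F$, and $O^TQ_i$ is a uniform orthonormal block orthogonal to $\hat F$. When products are appended, the new columns of $\hat F$ are determined by $\hat F$ and $A$. The new columns of $F$ are then uniform subject to $F^TF=\hat F^T\hat F$ for the extended lists. In both cases, conditioning on the new columns leaves $O$ uniform under the extended constraint.

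Thus the transitions of $\hat F$ do not depend on $F$, and those of $F$ depend on $\hat F$ only through its Gram matrix. We may generate $\hat F$ first, obtaining $O^TQ_i$ by orthonormalizing the $i$th block of $G$ against the preceding columns. After $i$ passes, only powers of $A$ up to $i$ have occurred. Hence the final $\hat F$ consists of linear combinations of the columns of $K$, with coefficients determined by $K^TK$. Both claims follow. $\square$

The main step is to show that $K^TK$ reveals almost nothing about $V$ beyond its moments up to degree $2q(s+1)$.

**Lemma 4.3.** *Let $A_1=\operatorname{diag}(a_1,\dots,a_h)$ and $s\ge1$. Let $V_\tau\in\mathbb R^{h\times k}$, $0\le\tau\le1$, be a smooth path along which $V_\tau^TA_1^jV_\tau$ is constant for $0\le j\le2q(s+1)$. Fix distinct $z_0,\dots,z_{2q}$ and $\eta>0$. Put*
$$A=A_1\oplus z_0I_{n_0}\oplus\dots\oplus z_{2q}I_{n_{2q}},\qquad n_l\ge k+(s+1)r .$$
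*Extend $V_\tau$ to $\hat V_\tau$ by the rows of $\eta I_k$, followed by zero rows, in each added summand. Let $G$ be standard Gaussian with $M$ columns, and let the integer $r$ be at least $2M+6$. Then the laws of*
$$\big(\hat V_\tau^TA^jG,\ G^TA^jG\big)_{0\le j\le2q}$$
*at $\tau=0$ and $\tau=1$ differ in total variation by at most $c\,(M^{s+1}/r^s)^{1/2}$. The constant $c$ depends only on $A_1,k,q,s,\eta$, the $z_l$, and $\max\|\dot V_\tau\|$.*

*Proof.* Let $L_l$ be the Lagrange polynomials of the $z_l$. The data are equivalent to
$$\Gamma_l\equiv\hat V_\tau^TL_l(A)G,\qquad S_l\equiv G^TL_l(A)G\qquad(0\le l\le2q).$$
Let $\Phi$ be a smooth, compactly supported function of these matrices with $|\Phi|\le1$. It suffices to prove the stated bound for $|\frac{d}{d\tau}\mathbb E\Phi|$.

Let $\partial_l$ be the $k\times M$ matrix of derivatives with respect to $\Gamma_l$. Let $D_l$ be the symmetric $M\times M$ gradient with respect to $S_l$, for the trace inner product. Put
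$$\partial(t)\equiv\sum_lL_l(t)\partial_l,\qquad D(t)\equiv2\sum_lL_l(t)D_l .$$
These are polynomials in $t$ of degree at most $2q$ with commuting entries. In all expressions below they act only on $\Phi$; random vectors next to them are coefficients.

Consider one coordinate, with eigenvalue $t$, and with rows $v^T$ of $\hat V_\tau$ and $g^T$ of $G$. It contributes $L_l(t)vg^T$ to $\Gamma_l$ and $L_l(t)gg^T$ to $S_l$. For any row $\mathcal P$ of $M$ differential operators whose coefficients are constant, or depend only on other rows of $G$, Gaussian integration by parts gives
$$\mathbb E[\mathcal Pg\,\Phi]=\mathbb E[\mathcal P\,\partial(t)^Tv\,\Phi]+\mathbb E[\mathcal PD(t)g\,\Phi].\tag{7}$$

Only the first $h$ rows $v_i^T$ depend on $\tau$, so $\frac d{d\tau}\mathbb E\Phi=\sum_{i\le h}\mathbb E[\dot v_i^T\partial(a_i)g_i\,\Phi]$. Applying (7) $s$ times yields
$$\frac d{d\tau}\mathbb E\Phi=\sum_{i\le h}\dot v_i^TQ(a_i)v_i+\sum_{i\le h}\mathbb E[\dot v_i^T\partial(a_i)D(a_i)^sg_i\,\Phi],\tag{8}$$
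where
$$Q(t)\equiv\sum_{j=0}^{s-1}\mathbb E[\partial(t)D(t)^j\partial(t)^T\Phi].$$
This is a polynomial $\sum_jQ_jt^j$ of degree at most $2q(s+1)$ with symmetric coefficients. The first sum in (8) therefore equals
$$\frac12\sum_j\operatorname{tr}\Big(Q_j\,\frac d{d\tau}\big(V_\tau^TA_1^jV_\tau\big)\Big)=0 .$$

The second sum is a linear combination, with bounded coefficients, of terms $\mathbb E[e_b^T\partial_lD(a_i)^sg_i\,\Phi]$, where $e_b$ is a coordinate vector of $\mathbb R^k$. Let $\xi^T$ be the row of $G$ at which the eigenvalue is $z_l$ and $\hat V_\tau$ has the row $\eta e_b^T$. Formula (7) for this row, with $\mathcal P=g_i^TD(a_i)^s$, gives
$$\eta\,\mathbb E[e_b^T\partial_lD(a_i)^sg_i\,\Phi]=\mathbb E[\xi^T(I-2D_l)D(a_i)^sg_i\,\Phi].$$
It remains to estimate a bounded number of terms
$$\mathbb E[\xi^TD_{l_1}\cdots D_{l_p}g_i\,\Phi],\qquad p\in\{s,s+1\}.\tag{9}$$

The zero rows of $\hat V_\tau$ give each $S_l$ at least $s+1$ independent Wishart summands with $r$ degrees of freedom. They occur nowhere else in the data. Assign a different summand to each of the $p$ factors in (9), and integrate by parts once in each.

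The Wishart density is proportional to $\det(W)^{(r-M-1)/2}e^{-\operatorname{tr}W/2}$. Extended by zero, it is continuously differentiable, so there are no boundary terms. Its logarithmic gradient is
$$\Psi=\tfrac12\big((r-M-1)W^{-1}-I\big).$$
Thus (9) equals $(-1)^p\,\mathbb E[(\xi^T\Psi_1\cdots\Psi_pg_i)\Phi]$, where $\xi,g_i,\Psi_1,\dots,\Psi_p$ are independent.

For a unit vector $u$, the variable $1/(u^TW^{-1}u)$ is $\chi^2$ with $r-M+1$ degrees of freedom. Hence
$$\mathbb E(u^T\Psi u)^2=\frac1{2(r-M-3)}\le\frac1r .$$
Polarization and the triangle inequality give $\mathbb E(u^T\Psi w)^2\le\|u\|^2\|w\|^2/r$ for all $u,w$. Summing over a basis gives $\mathbb E\|\Psi w\|^2\le(M/r)\|w\|^2$. Successive conditioning now shows that
$$\mathbb E(\xi^T\Psi_1\cdots\Psi_pg_i)^2\le\frac Mr\Big(\frac Mr\Big)^{p-1}M\le\frac{M^{s+1}}{r^s}.$$
The Cauchy-Schwarz inequality completes the proof. $\square$

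We can now prove (2). The randomized upper bound uses a chain of sketches of the kind that Kong and Valiant [10] use to estimate quadratic forms in powers of a covariance matrix. The exponents $1-1/s$ already occur in their analysis. Smooth paths with matching moments are also used for lower bounds in [12], for a quantum estimation problem.

**Theorem 4.1.** *Consider extraction with $q$ passes of width $N$, where $k\le N=o(n)$.*

*(a) For all sufficiently large $n$, the deterministic minimax error is $\Delta_{2q}(\epsilon)$.*

*(b) Let $s\ge1$ be a fixed integer and $d=2q(s+1)$. If $N^s/n^{s-1}\to\infty$, $N^{s+1}/n^s\to0$ and $\epsilon\ne\mu_d$, then the randomized minimax error tends to $\tilde\Delta_d(\epsilon)$ as $n\to\infty$.*

*Proof.* (a) The blocks $V,AV,\dots,A^qV$ determine the moments up to degree $2q$, so Theorem 3.1 gives the upper bound. For the lower bound, apply Lemma 4.1 to the family of Lemma 3.3. The common output is $J_RVR\mathcal Z$ with $\mathcal Z$ independent of $R$. Its error on the pair indexed by $R$ is $\sin^2\angle(\mathcal X,VR\mathcal Z)$.

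(b) For the upper bound we may assume $\epsilon<\mu_d$. Take independent standard Gaussian blocks $G_1,\dots,G_s$ with $N_1=\lfloor(N-k)/s\rfloor$ columns each, and multiply $[V,G_1,\dots,G_s]$ by $A$ a total of $q$ times. Put $\Pi_i=G_iG_i^T/N_1$. Write each $j\le d$ as $j_0+\dots+j_s$ with $0\le j_i\le2q$. The matrix
$$V^TA^{j_0}\Pi_1A^{j_1}\Pi_2\cdots\Pi_sA^{j_s}V\tag{10}$$
can be formed from inner products of the computed vectors. For fixed $u,w$,
$$\mathbb E\big(u^T(\Pi_i-I)w\big)^2\le\frac2{N_1}\|u\|^2\|w\|^2,\qquad \mathbb E\|\Pi_iw\|^2=\Big(1+\frac{n+1}{N_1}\Big)\|w\|^2 .$$
Replace the $\Pi_i$ in (10) by $I$, one at a time from the left. These estimates show that (10) approximates $V^TA^jV$ with mean square error $O(n^{s-1}/N^s)$, uniformly over admissible pairs.

We thus obtain a symmetric estimate of $V^TT_d(A)V$ whose error tends to zero in mean square. By the separation in Lemma 3.1 and the Davis-Kahan theorem [5], its dominant $m$ dimensional invariant subspace gives an expected error of at most $\Delta_d(\epsilon)+o(1)$.

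For the lower bound, choose $0<\epsilon_0<\epsilon$ on the same side of $\mu_d$ as $\epsilon$. Take the family $(A_1,VR)$ of Lemma 3.3 for $\epsilon_0$. Multiply its paths by $\sqrt\omega$, where $\omega=(1-\epsilon)/(1-\epsilon_0)$. Extend them as in Lemma 4.3, with $z_l\in\Sigma$, $\eta^2=(1-\omega)/(2q+1)$, total order $n$, and $r$ proportional to $n$.

The resulting pairs $(A,\hat V_R)$ are admissible for $\epsilon$ and have the same moments up to degree $d$. Moreover,
$$\cos^2\angle(\mathcal X,\hat V_R\mathcal Z)=\omega\cos^2\angle(\mathcal X,VR\mathcal Z).$$
Rotate these pairs at random, and write the output as $O\hat V_R\mathcal Z$. By Lemmas 4.2 and 4.3, the law of $\mathcal Z$ differs from its law for $R=I$ by $O((N^{s+1}/n^s)^{1/2})$ in total variation, uniformly in $R$.

Averaging over $R$ and using Lemma 3.3(b), we find that the worst-case expected error is at least $\tilde\Delta_d(\epsilon_0)-o(1)$, uniformly over all methods. Let $n\to\infty$ and then $\epsilon_0\to\epsilon$. $\square$

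For $N=\lceil n^\alpha\rceil$ with $0<\alpha<1$ and $1/(1-\alpha)$ not an integer, part (b) applies with $s+1=\lceil1/(1-\alpha)\rceil$.

The difference between (a) and (b) can be qualitative. If $\mu_{2q}\le\epsilon<\mu_{4q}$, every deterministic method can miss a wanted direction completely. With any $N\to\infty$, the estimates (10) with $s=1$ bring the error down to at most $\Delta_{4q}(\epsilon)+o(1)$.

## 5 Sharp bounds for approximations outside the subspace

A method that has computed products with $A$ need not return a subspace of $\mathcal V$. The classical analysis [8, 18] shows that $\mathcal K_q$ contains a vector whose tangent error is reduced by the factor $C_q$. Finding such a vector by Rayleigh-Ritz costs a further factor in those bounds. The next lemma shows that a singular value decomposition incurs no such factor once the filter is strong enough.

**Lemma 5.1.** *Let $B$ and $\mathcal X$ be as in Lemma 3.1, but assume only $\sin^2\angle(\mathcal X,\mathcal V)\le\epsilon$ and $C^2(1-\epsilon)>1$. Let $\mathcal U$ be spanned by the $m$ dominant left singular vectors of $BV$, and let $\theta=\angle(\mathcal X,\mathcal U)$. Then $\theta<\pi/4$ and*
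$$\tan2\theta\le C\sqrt\epsilon/\chi,\qquad\chi\equiv\sqrt{C^2(1-\epsilon)-1}.\tag{11}$$
*If $(C^2-1)(1-\epsilon)\ge1$, then $\tan\theta\le t/C$, where $t\equiv\sqrt{\epsilon/(1-\epsilon)}$.*

*Proof.* We use Lemma 2.2 with $H=BP_{\mathcal V}B$ and with $\mathcal X$ in the role of $\mathcal Y$. For unit vectors $x\in\mathcal X$ and $w\in\mathcal X^\perp$, write $Bx=cx'$ and $Bw=bw'$, with unit vectors $x'\in\mathcal X$, $w'\in\mathcal X^\perp$, $c\ge C$ and $0\le b\le1$. The compression $P=(p_{ij})$ of $P_{\mathcal V}$ to $x',w'$ satisfies $0\preceq P\preceq I$ and $p_{11}\ge1-\epsilon$. Hence $x^THx>w^THw$, and
$$\frac{2|x^THw|}{x^THx-w^THw}=\frac{2cb|p_{12}|}{c^2p_{11}-b^2p_{22}}\le\frac{2C|p_{12}|}{C^2p_{11}-p_{22}} .\tag{12}$$
From $P\preceq I$ we get $p_{12}^2\le\epsilon(1-p_{22})$. The last denominator is at least $\chi^2+(1-p_{22})\ge2\chi\sqrt{1-p_{22}}$. This proves (11).

The additional hypothesis says $C^2\ge2+t^2$, so $\beta\equiv(C^2+t^2)/(2+2t^2)\ge1$. From $0\preceq P\preceq I$,
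$$2t|p_{12}|\le t^2p_{11}+p_{22},\qquad 2t|p_{12}|\le(1-p_{11})+t^2(1-p_{22}).$$
Adding these with weights $t^2(\beta-1)$ and $\beta$ gives
$$(C^2-t^2)\,t|p_{12}|\le t^2(C^2p_{11}-p_{22})+\beta(1+t^2)\big(1-(1+t^2)p_{11}\big).$$
The last term is not positive. So (12) is at most $2tC/(C^2-t^2)=\tan(2\arctan(t/C))$. $\square$

**Theorem 5.1.** *Consider methods with $q$ passes of width $N$, $k\le N=o(n)$, that may return any $m$ dimensional subspace of $\mathbb R^n$. Write $C=C_q$.*

*(a) If $(C^2-1)(1-\epsilon)\ge1$, then as $n\to\infty$ the deterministic and the randomized minimax errors both tend to*
$$\frac{\epsilon}{\epsilon+C^2(1-\epsilon)} .$$

*(b) If $\Sigma$ is an interval and $(C^2-1)(1-\epsilon)<1<C^2(1-\epsilon)$, then for large $n$ the deterministic minimax error is*
$$\frac12-\frac12\sqrt{\frac{C^2(1-\epsilon)-1}{C^2-1}} .$$

*(c) For large $n$, the deterministic minimax error is $1$ if and only if $\epsilon\ge\mu_{2q}$. If $\Sigma$ is an interval, this condition is $C^2(1-\epsilon)\le1$.*

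*The values in (a) and (b) are attained by the $m$ dominant left singular vectors of $T_q(A)V$.*

*Proof.* The upper bounds in (a) and (b) follow from Lemma 5.1. We prove the lower bounds.

(a) We start from the classical extremal example for a Krylov space; compare [11, 16]. Use $\lambda,t_i,\ell_i,\nu_i$ from (6) with $d=q$. Let
$$A_1=\operatorname{diag}(\lambda,t_0,\dots,t_q)\oplus\lambda I_{m-1}\oplus t_0I_{k-m},$$
with first coordinate vector $x$. Let $v$ have the components $\sqrt{1-\epsilon}$ and $\sqrt{\epsilon|\nu_i|/C}$ in the first summand. The columns of $V$ are $v$ and the coordinate vectors of the other summands. By (6) and Cauchy-Schwarz, $p(\lambda)^2\le C\sum|\nu_i|p(t_i)^2$ for $\deg p\le q$. Therefore
$$|x^Ty|\le\gamma\|y\|\quad(y\in\mathcal K_q),\qquad\gamma^2\equiv\frac{C^2(1-\epsilon)}{\epsilon+C^2(1-\epsilon)} .$$

Extend $A_1$ to $A$ by summands $t_iI$, $0\le i\le q$, each of order at least $r$, with $r$ proportional to $n$. Extend $V$ by zeros and apply Lemma 4.2. Let $G_*$ and $G_i$ be the row blocks of $G$ belonging to $A_1$ and to the added summand $t_iI$.

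A unit vector in the range of $K$ has the form $u=y+\sum_i\ell_i(A)Gc_i$ with $y\in\mathcal K_q$. Its component in the added summand $t_iI$ is $G_ic_i$. Since $M=o(r)$, with probability tending to one all $G_i$ have smallest singular value at least $\sqrt r/2$ [24, Corollary 5.35]. Then $\|c_i\|\le2/\sqrt r$.

As $\mathbb E\|G_*\|^2=O(M)$, the vector $e=\sum_i\ell_i(A_1)G_*c_i$ tends to zero in probability, uniformly in $u$. From $\|y+e\|\le1$ we obtain
$$|x^Tu|\le\gamma(1+\|e\|)+\|e\|.$$
The expected error of every method is therefore at least $1-\gamma^2-o(1)$.

(b) For an interval, $T_d$ is a transformed Chebyshev polynomial, so $T_{2q}=2T_q^2-1$. Use $A_0,x,f_\pm$ from Lemma 3.2 with $d=2q$, and put $B=T_q(A_0)$. Then $Bx=Cx$, $Bf_-=0$ and $B^2f_+=f_+$. In particular, $f\equiv Bf_+$ is a unit vector orthogonal to $x$.

The hypothesis gives $0<\chi^2<1-\epsilon$. Take the plane in $\mathcal E$ with unit normal
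$$\sqrt\epsilon\,x-\chi f_++\sqrt{1-\epsilon-\chi^2}\,f_- .$$
If $P$ is its projector, then $BPB$ has range $\operatorname{span}(x,f)$. In this basis it is the nonsingular matrix
$$\begin{bmatrix}1+\chi^2&C\chi\sqrt\epsilon\\ C\chi\sqrt\epsilon&1-\chi^2\end{bmatrix}.$$
The vectors $v_1,v_2$ of Lemma 3.2 are Ritz vectors of $B^2$. Thus $w_i=Bv_i/\|Bv_i\|$ are orthonormal eigenvectors of this matrix. With suitable signs, $x=w_1\cos\theta+w_2\sin\theta$, where $\theta<\pi/4$ gives equality in (11).

Enlarge this example and choose $\mathcal G$ as in the first case of Lemma 3.3. Apply Lemma 4.1, and write $J=J_I$. By part (a) of that lemma,
$$J_Rx=Jw_1\cos\theta\pm Jw_2\sin\theta,$$
while the images of the other $m-1$ wanted eigenvectors do not depend on $R$. The output contains a unit vector $u$ orthogonal to these $m-1$ images. The mean of $(u^TJ_Rx)^2$ over the two signs is at most $\cos^2\theta$. For one sign the error is thus at least $\sin^2\theta$, which is the stated value.

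(c) If $\epsilon<\mu_{2q}$, Theorem 4.1 gives an error below one. Otherwise apply Lemma 4.1 to the second family of Lemma 3.3. For $u\in\mathcal U$, write $J^Tu=\sum_{j\le q}A^jVc_j(u)$ with linear maps $c_j$. The construction $J_R=JO_R$ gives $J_R^Tu=\sum_jA^jVRc_j(u)$. So, for a fixed unit vector $x\in\mathcal X$,
$$u^TJ_Rx=\Big(\sum_j\lambda^jc_j(u)\Big)^TR^TV^Tx .$$
The vectors in parentheses span at most $m<k$ dimensions. For some $R\in SO(k)$ we therefore have $J_Rx\perp\mathcal U$, and the error is one. For an interval, $C_{2q}=2C^2-1$ gives $\mu_{2q}=1-1/C^2$. $\square$

## 6 Future research: weak filters and unknown spectra

Some cases remain open. Theorem 4.1(b) excludes the critical value $\epsilon=\mu_d$ and the transitional widths $N\asymp n^{1-1/s}$, which include a fixed number of random vectors. When $(C_q^2-1)(1-\epsilon)<1$, Theorem 5.1 does not give the randomized minimax error. In that range it also leaves the deterministic error open if $\Sigma$ is not an interval and $\epsilon<\mu_{2q}$.

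Our lower bounds hold even for methods that know $\Sigma$. The optimal methods need varying amounts of this knowledge: none in Corollary 3.1, the midpoint of the gap in Corollary 3.2, and the polynomial $T_d$ in general. It would be useful to know how much accuracy is lost when these must be estimated from the same products with $A$.

## References

[1] A. Bakshi and S. Narayanan, *Krylov methods are (nearly) optimal for low-rank approximation*, arXiv:2304.03191, 2023.

[2] C. Beattie, *Harmonic Ritz and Lehmann bounds*, Electron. Trans. Numer. Anal. **7** (1998), 18–39.

[3] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM **71** (2024).

[4] J. S. Christiansen, B. Simon, and M. Zinchenko, *Asymptotics of Chebyshev polynomials, V. Residual polynomials*, Ramanujan J. **61** (2023).

[5] C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal. **7** (1970), 1–46.

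[6] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[7] Z. Jia, *Refined iterative algorithms based on Arnoldi's process for large unsymmetric eigenproblems*, Linear Algebra Appl. **259** (1997), 1–23.

[8] S. Kaniel, *Estimates for some computational techniques in linear algebra*, Math. Comp. **20** (1966), 369–378.

[9] A. V. Knyazev, *New estimates for Ritz vectors*, Math. Comp. **66** (1997), 985–995.

[10] W. Kong and G. Valiant, *Estimating learnability in the sublinear data regime*, arXiv:1805.01626, 2018.

[11] R.-C. Li, *Sharpness in rates of convergence for the symmetric Lanczos method*, Math. Comp. **79** (2010), 419–435.

[12] Z. Liu, *Optimal single-copy estimation of quantum state moments: the power of adaptivity*, arXiv:2609.37781, 2026.

[13] R. B. Morgan, *Computing interior eigenvalues of large matrices*, Linear Algebra Appl. **154–156** (1991), 289–309.

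[14] Y. Nakatsukasa, *Sharp error bounds for Ritz vectors and approximate singular vectors*, arXiv:1810.02532, 2018.

[15] Y. Nakatsukasa and Z. Tang, *Finding accurate eigenvalues and eigenvectors of positive semi-definite matrices given a subspace*, arXiv:2605.05043, 2026.

[16] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity **8** (1992), 153–175.

[17] B. N. Parlett, *The symmetric eigenvalue problem*, SIAM, Philadelphia, 1998.

[18] Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM J. Numer. Anal. **17** (1980), 687–706.

[19] N. Shao, *Stabilizing the Rayleigh–Ritz procedure by randomization*, arXiv:2604.01037, 2026.

[20] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, Proc. 50th ACM Symposium on Theory of Computing, 2018.

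[21] G. L. G. Sleijpen and J. van den Eshof, *On the use of harmonic Ritz pairs in approximating internal eigenpairs*, Linear Algebra Appl. **358** (2003), 115–137.

[22] G. L. G. Sleijpen, J. van den Eshof, and P. Smit, *Optimal a priori error bounds for the Rayleigh-Ritz method*, Preprint 1160, Department of Mathematics, Utrecht University, 2000.

[23] E. Vecharynski, *A generalization of Saad's bound on harmonic Ritz vectors of Hermitian matrices*, arXiv:1512.01584, 2015.

[24] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, in Compressed Sensing: Theory and Applications, Cambridge University Press, 2012, 210–268.
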